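# Inferred Updates at Any Sharpness: The PAC Complexity of Best-Item Selection for Every Correlation Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner plays subsets of $n$ items and observes a Plackett-Luce winner. Item $i$ has weight $e^{\beta\,\mathbf q\cdot\mathbf v_i}$, the query $\mathbf q$ is unknown, and the learner is given the correlation matrix of the vectors $\mathbf v_i$. We show that one geometric quantity governs the $(\epsilon,\delta)$-PAC sample complexity for every correlation matrix. Let $D(\gamma)$ be the least dimension of an affine subspace within distance $\gamma$ of all item vectors. Every algorithm needs $\Omega\big(D(\frac{35\epsilon}{\beta})\,\epsilon^{-2}\ln\frac1\delta\big)$ plays, whatever the subset size. An efficient algorithm that plays only pairs uses $O\big(D(\frac{\epsilon}{8\beta})\,(\epsilon^{-2}+\ln(2+\beta)\ln^2 n)\ln\frac n\delta\big)$ plays. The sharpness $\beta$ therefore sets the resolution at which the dataset must be viewed, and otherwise costs only a logarithm. Even at fixed rank, earlier bounds for linear preference bandits grow polynomially or exponentially in $\beta$.

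## 1 Introduction

Without side information, finding an $\epsilon$-optimal item from Plackett-Luce (PL) winners takes $\Omega(n\epsilon^{-2}\ln\frac1\delta)$ plays for every subset size (Saha & Gopalan, 2019). In retrieval and recommendation, items come with embeddings, so feedback on some items should also tell us about the others.

Anonymous (n.d.) develops this idea through *inferred updates*, which use a correlation matrix to eliminate items that were never played. The resulting algorithm, DEBC, is analysed for block-structured correlations under further conditions on the query. Its inferences are systematically wrong for some queries, and it misses the prescribed confidence in several reported experiments. That paper leaves open both a dataset-dependent treatment of inferred updates and a general definition of dataset hardness (its Appendix G.4). We address the underlying question: *for a given correlation matrix, how many plays are necessary and sufficient?*

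The main obstacle is the sharpness $\beta$, which the same paper introduces in its experiments. When $\beta$ is large, most comparisons have a nearly certain outcome. They reveal the sign of a score difference, but estimating its size can take $e^{\Omega(\beta)}$ plays. Other pairs are nearly tied, and even their sign is hard to learn. Regression fails on the first kind of pair and sorting fails on the second. We give each kind its own inference rule and prove that one of the two rules always makes progress.

We make four contributions.

1. We give two kinds of inferred updates that are valid for every query and every correlation matrix, including matrices of full rank (Section 5).
2. We combine them in *Tie-or-Cone Elimination* (TCE). Its cost is linear in the width dimension $D$ and otherwise logarithmic in $\beta$ (Theorem 1).
3. We prove a lower bound for every individual correlation matrix and every subset size (Theorem 2). It matches Theorem 1 up to logarithmic factors and an absolute constant in the argument of $D$.
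4. We show that the logarithm of $\beta$ cannot be removed, even at rank four (Proposition 2).

## 2 Related Work

Linear and kernelized duelling bandits use our pairwise feedback model. Their guarantees usually involve $\kappa=e^{\Theta(\beta)}$ (Saha, 2021; Pásztor et al., 2024). Recent work moves $\kappa$ out of the leading term (Kayal et al., 2025). For example, Ben Yahmed et al. (2026) obtain regret $\tilde O(d\sqrt T+\kappa d^3)$ in dimension $d$. Chen et al. (2025) avoid $\kappa$, with a sample bound proportional to the eighth power of the reward range. These papers treat regret or contexts, which we do not. For best-item selection, we know of no earlier bound under PL noise that is both nearly linear in the dimension and logarithmic in $\beta$ on arbitrary item sets.

With noiseless comparisons, a logarithmic dependence on precision is known. Kane et al. (2017) sort a random sample and use it to infer the status of other points. Zhang et al. (2023) and Cohen-Addad et al. (2025) apply this idea to linear optimization through cones of differences. Our sampling loop and cone rule come from this line of work. Hopkins et al. (2020) split into a sortable case and a clustered case for noisy active classification, which is the closest precedent for our two rules. Our analysis replaces the ambient dimension by $D$ and handles near-ties without losing a further power of $D$.

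With numerical rewards, regression on a small design is standard (Fiez et al., 2019; Camilleri et al., 2021), and our last stage follows that approach. Lemma 2 is a regularized form of the volumetric spanners of Hazan & Karnin (2016), found by local search as in Bhaskara et al. (2023). Takemori & Sato (2021) use approximation theory for upper bounds in kernel bandits. Scarlett et al. (2017) prove lower bounds for the squared exponential and Matérn kernels, whereas Theorem 2 applies to every matrix.

## 3 Preliminaries and Problem Setup

**Notation** We write $|\cdot|$ for both Euclidean norm and cardinality, and $H_j=\sum_{l=1}^j1/l$ with $H_0=0$. Throughout, $n\ge2$, $0<\epsilon\le\frac1{20}$, $0<\delta\le\frac18$ and $L=\ln(100n^2/\delta)$. Implied constants are absolute, and we have not optimized them.

**Feedback Model** Items have unit vectors $\mathbf v_1,\dots,\mathbf v_n$. The learner knows $\beta>0$ and $C_{ij}=\mathbf v_i\cdot\mathbf v_j$. Factoring $\mathbf C$ recovers the vectors up to isometry, so we use them freely. Put
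$$\mathbf x_i=\beta\mathbf v_i,\qquad s_i=\mathbf q\cdot\mathbf x_i,\qquad \theta_i=e^{s_i},\qquad \Delta_i=\max_j s_j-s_i .$$
We call $s_i$ the score of item $i$. Playing a set $G$ returns $i\in G$ with probability $\theta_i/\sum_{j\in G}\theta_j$. We allow $2\le|G|\le n_s$. Proposition 1 covers the requirement $|G|=n_s$.

The query is any vector with $|\mathbf q|\le1$. This is equivalent to allowing all unit queries in an ambient space of dimension larger than the rank of $\mathbf C$.

**Performance Objective** An item is $\epsilon$-optimal if it beats a best item with probability greater than $\frac12-\epsilon$. Equivalently, $\Delta_i<\ln\frac{1+2\epsilon}{1-2\epsilon}$, and this threshold lies in $[4\epsilon,5\epsilon]$. An algorithm is $(\epsilon,\delta)$-PAC if, for every query, it stops almost surely and returns an $\epsilon$-optimal item with probability at least $1-\delta$. Its sample complexity is the supremum over queries of its expected number of plays.

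**Definition 1 (Width dimension)** *For $S\subseteq[n]$ and $\gamma>0$, let $D_S(\gamma)$ be the least dimension of an affine subspace within distance $\gamma$ of every $\mathbf v_i$ with $i\in S$. Write $D=D_{[n]}$.*

This is the inverse of the affine Kolmogorov width of the dataset, and it depends only on $\mathbf C$. Note that all differences $\mathbf x_i-\mathbf x_j$ with $i,j\in S$ lie within $2\beta\gamma$ of one linear subspace of dimension $D_S(\gamma)$.

## 4 Estimating Score Differences from Relative Feedback

**Tests and chains** A *test* plays a pair $\lceil2\cdot10^6L\rceil$ times. It is *accurate* if the observed win frequency is within $1/2000$ of the true probability. By Hoeffding's inequality, this fails with probability at most $2e^{-L}$.

An item *wins* the test if its frequency exceeds $0.8$. If neither item wins, the test is a *tie*. In an accurate test, a winner leads by more than $1$ in score, and tied items differ by at most $2$.

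A *chain* is a list $a_1,\dots,a_J$, best first, whose members are called *anchors*. We insert an item by binary search, using tests. If a tie occurs, the search stops and the item does not enter the chain. Otherwise the item becomes an anchor, having been tested against each of its new neighbours. If all tests are accurate, then $s_{a_j}>s_{a_{j+1}}+1$ for every $j$.

**Measurements** We will combine many estimated differences linearly, so their bias must be very small. We use the harmonic-number correction familiar from entropy estimation (Grassberger, 2003). To *measure* a pair $(i,j)$ at precision $t$, play it $r=\lceil c_0L/t^2\rceil$ times. If $i$ wins $X$ times, estimate $s_i-s_j$ by $H_X-H_{r-X}$, clipped to $[-26,26]$.

**Lemma 1 (Combining measurements)** *There is an absolute constant $c_0$ with the following property. Let $0<t\le1$. Measure at precision $t$ at most $n$ pairs whose score differences satisfy $|g_l|\le24$, obtaining estimates $\hat g_l$. For any vector $\mathbf b$ fixed beforehand with $|\mathbf b|^2\le3$,*
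$$Pr\Big(\Big|\sum_l b_l(\hat g_l-g_l)\Big|>t\Big)\le2e^{-L}.$$

The proof is in Appendix A.1.

## 5 Inferred Updates from Item Correlations

### 5.1 Inference from ties

Given vectors $\mathbf w_l$ and a scale $t>0$, let $\mathbf A=t^2\mathbf I+\sum_l\mathbf w_l\mathbf w_l^T$. The *leverage* of a vector $\mathbf w$ is $\ell(\mathbf w)=\mathbf w^T\mathbf A^{-1}\mathbf w$. Adding vectors to the list can only lower it, and members of the list have leverage below $1$. Setting $b_l=\mathbf w_l^T\mathbf A^{-1}\mathbf w$ and $\mathbf e=t\mathbf A^{-1}\mathbf w$ gives
$$\mathbf w=\sum_l b_l\mathbf w_l+t\,\mathbf e,\qquad |\mathbf b|^2+|\mathbf e|^2=\ell(\mathbf w).\tag{1}$$

Suppose the $\mathbf w_l$ are the differences $\mathbf x_i-\mathbf x_j$ of pairs measured at precision $t$. The *inferred value* of $\mathbf w$ is $\hat g(\mathbf w)=\sum_l b_l\hat g_l$. We call it *accurate* if the deviation in Lemma 1 is at most $t$. Since $|\mathbf q|\le1$, an accurate value satisfies
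$$|\hat g(\mathbf w)-\mathbf q\cdot\mathbf w|\le t\big(1+\sqrt{\ell(\mathbf w)}\big).\tag{2}$$

**Lemma 2 (Bases)** *Given finitely many vectors and $t>0$, one can efficiently find a subfamily $B$, called a $t$-basis, with respect to which every vector has leverage at most $3$ and every member of $B$ has leverage greater than $1/2$. Every vector lies within $\sqrt3\,t$ of the span of $B$. If all the vectors lie within $t/2$ of a $d$-dimensional linear subspace, then $|B|\le4d$.*

**Lemma 3 (Few differences have high leverage)** *Let $\mathbf w_1,\dots,\mathbf w_N$ be differences of the vectors $\mathbf x_i$. Suppose that, at scale $1$, each has leverage greater than $1$ with respect to its predecessors. Then*
$$N\le\Gamma:=5\,D\big(\tfrac1{4\beta}\big)\ln(1+20\beta^2).$$

Both lemmas are proved in Appendix A.2.

### 5.2 Inference from cones

For a list $a=(a_1,\dots,a_J)$ in decreasing order of score, define
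$$K(a)=\Big\{\mathbf x_{a_1}+\sum_{j<J}\lambda_j(\mathbf x_{a_{j+1}}-\mathbf x_{a_j})+\mathbf e\ :\ \lambda_j\ge0,\ |\mathbf e|\le1\Big\}.$$
For the empty list, let $K$ be empty. If $\mathbf x_z\in K(a)$, then $s_z\le s_{a_1}+1$. This inference uses only the signs of the gaps in the list.

If $a'$ is a sublist of $a$, then $K(a')\subseteq K(a)$. This holds because every difference $\mathbf x_{a_j}-\mathbf x_{a_i}$ with $i<j$ is a sum of consecutive differences.

**Lemma 4 (Compression of chains)** *Every nonempty such list has a sublist $a'$ of length at most $\Gamma+1$ such that $K(a')$ contains all of $\mathbf x_{a_1},\dots,\mathbf x_{a_J}$.*

**Proof** Keep $a_1$ and scan down the list. Let $\mathbf w_1,\dots,\mathbf w_h$ be the consecutive differences of the items kept so far, and let $c$ be the last kept item. Keep the next item $z$ exactly when $\mathbf x_z-\mathbf x_c$ has leverage greater than $1$ with respect to $\mathbf w_1,\dots,\mathbf w_h$ at scale $1$. Lemma 3 bounds the number of kept items by $\Gamma+1$. If $z$ is skipped, then (1) gives
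$$\mathbf x_z=\mathbf x_{a_1}+\sum_{l\le h}(1+b_l)\mathbf w_l+\mathbf e,\qquad |b_l|\le1,\quad|\mathbf e|\le1 .$$
All the coefficients $1+b_l$ are nonnegative, so $\mathbf x_z\in K(a')$. ∎

## 6 Algorithm: Tie-or-Cone Elimination

### 6.1 Algorithm overview

TCE maintains a set $U$ of unresolved items. Each round builds a chain from a random sample of $U$. An item leaves $U$ when it is *linked* to an anchor of similar score or *discarded* as suboptimal. Once $U$ is empty, comparing the anchors isolates a set of constant score range that contains every best item. One regression then finishes the task.

**Algorithm 1: TCE**

1. If $|\mathbf x_i-\mathbf x_j|<4\epsilon$ for all $i,j$, return any item.
2. Set $U\leftarrow[n]$ and $m\leftarrow1$. While $U\ne\emptyset$, run *round*$(U,m)$. If the round removed at least a quarter of $U$, set $m\leftarrow1$. Otherwise set $m\leftarrow2m$.
3. Insert the anchors of all rounds into a new chain, and let $y$ be its top item. Test every other anchor from step 2 against $y$. Keep $y$ and the anchors whose win frequency is at least $0.0015$. Let $S$ be the set of items linked to kept anchors.
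4. Fix $o\in S$ and set $t=\epsilon/2$. Find a $t$-basis of $\{\mathbf x_i-\mathbf x_o:i\in S\}$ and measure its pairs at precision $t$. Return an item $i\in S$ that maximizes $\hat g(\mathbf x_i-\mathbf x_o)$.

**Algorithm 2: *round*$(U,m)$**

1. Start an empty chain. Draw $m$ items independently and uniformly from $U$. Insert each in turn, ignoring repeats. Link each new anchor to itself. If a drawn item ties with an anchor, link it to that anchor and record the pair.
2. Measure all recorded pairs at precision $1$, using fresh plays. Define $\ell$ and $\hat g$ from these pairs at scale $1$. Let $a_1,\dots,a_J$ be the chain.
3. *Tie rule.* For each unlinked $z\in U$, if some anchor $a$ satisfies $\ell(\mathbf x_z-\mathbf x_a)\le1$ and $|\hat g(\mathbf x_z-\mathbf x_a)|\le4$, link $z$ to one such anchor.
4. *Cone rule.* Discard each remaining unlinked $z\in U$ with $\mathbf x_z\in K(a_2,\dots,a_J)$.
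5. Remove all linked and discarded items from $U$.

TCE does not need to know $D$. The cone rule is a nonnegative least-squares problem. Apart from such problems, the algorithm uses only linear algebra. Its expected number of steps is polynomial in $n$, $1/\epsilon$, $\ln(2+\beta)$ and $\ln(1/\delta)$.

### 6.2 Sample complexity and correctness

**Theorem 1 (Upper bound for every correlation matrix)** *For every $\mathbf C$ and every $\beta>0$, TCE is $(\epsilon,\delta)$-PAC with sample complexity*
$$O\left(D\Big(\frac{\epsilon}{8\beta}\Big)\Big(\frac1{\epsilon^2}+\ln(2+\beta)\ln^2n\Big)\ln\frac n\delta\right).$$

**Proof (sketch)** Consider a round in which $m$ is a large multiple of $\Gamma+1$. By Lemma 3, at most $\Gamma$ of its ties have high leverage. So if ties are frequent, the tie rule covers a constant fraction of $U$. If ties are rare, most draws become anchors. By Lemma 4, a cone determined by few draws then contains most draws, and such a cone must cover a constant fraction of $U$. Thus $O(\ln n)$ successful rounds empty $U$, and Lemma 2 bounds the cost of step 4. The complete proof is in Appendix A.3.

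The last stage can also adapt to the gaps of the actual query.

**Corollary 1 (Gap-dependent bound)** *Let $P=\lceil\log_2(2/\epsilon)\rceil$ and $S_j=\{i:\Delta_i\le24\cdot2^{-j}\}$. A phased version of TCE is $(\epsilon,\delta)$-PAC. With probability at least $1-\delta$, its last stage uses*
$$O\Big(\ln\frac{nP}{\delta}\sum_{j=0}^{P}4^j\,D_{S_j}\big(2^{-j-2}/\beta\big)\Big)$$
*plays. The earlier stages use $O((\Gamma+1)L\ln^2n)$ plays in expectation.*

**Proposition 1 (Subsets of fixed size)** *Suppose every play must contain exactly $n_s\le n$ distinct items. With $D=D(\frac{\epsilon}{8\beta})$, there is an $(\epsilon,\delta)$-PAC algorithm with sample complexity*
$$O\Big(n_s\Big(\frac D{\epsilon^2}+\big(D\ln(2+\beta)+n_s\big)\ln^2n\Big)\ln\frac n\delta\Big).$$

For bounded $n_s$, Theorem 1 therefore holds in the exact protocol of Anonymous (n.d.). Both statements are proved in Appendix A.4.

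## 7 Lower Bounds

### 7.1 The hardness of a dataset

**Theorem 2 (Lower bound for every correlation matrix)** *For every $\mathbf C$, $\beta$ and $n_s$, every $(\epsilon,\delta)$-PAC algorithm has sample complexity at least*
$$\frac{D(35\epsilon/\beta)}{2400\,\epsilon^2}\,\ln\frac1{4\delta}.$$
*If each play instead returns the rating $s_i+\mathcal N(0,1)$ of one chosen item, the same bound holds with $D(35\epsilon/\beta)$ reduced by $96$.*

**Proof (sketch)** Each member $\mathbf w_i$ of a $20\epsilon$-basis gives two opposite queries, proportional to $\pm\mathbf A^{-1}\mathbf w_i$. These have no $\epsilon$-optimal item in common. Since all leverages are at most $3$, one play carries $O(\epsilon^2)$ information about all of these alternatives together. The complete proof is in Appendix A.5.

**Remarks** The arguments of $D$ in Theorems 1 and 2 differ by a factor of $280$. On every dataset, the cost of TCE at sharpness $\beta$ is therefore at most a polylogarithmic factor times the optimal cost at sharpness $280\beta$. The factor is an absolute constant when $\delta\le1/n$ and $\epsilon^{-2}\ge\ln(2+\beta)\ln^2n$. In this sense, no correlation structure makes large subsets much better than pairs. The same holds for numerical ratings once $D$ exceeds a constant.

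**Low rank** If $\mathbf C$ has rank $d$, then $D\le d$ at every scale. The cost is $O\big(d(\epsilon^{-2}+\ln(2+\beta)\ln^2n)\ln\frac n\delta\big)$.

**Noisy blocks** Suppose the items form $R$ blocks, with correlation at least $c\in[0,1]$ inside each block. The affine hull of one item per block lies within $\sqrt{2-2c}$ of every item. Hence $\tilde O(R/\epsilon^2)$ plays suffice for all queries when $\beta\sqrt{1-c}\le\epsilon/12$.

Conversely, let $\mathbf v_i=\sqrt c\,\mathbf f_{b(i)}+\sqrt{1-c}\,\mathbf e_i$, where $b(i)$ is the block of $i$ and all the $\mathbf f_b$ and $\mathbf e_i$ are orthonormal. Projecting onto the span of the $\mathbf e_i$ shows that the squared distances to any $d$-dimensional affine subspace sum to at least $(n-1-d)(1-c)$. So $D(35\epsilon/\beta)\ge n/2-1$ once $\beta\sqrt{1-c}\ge50\epsilon$. For unrestricted queries, the worst-case cost of block structure thus jumps from about $R/\epsilon^2$ to about $n/\epsilon^2$ when $\beta\sqrt{1-c}$ is of order $\epsilon$.

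### 7.2 The cost of sharpness

**Proposition 2** *For all large $N$ there is a correlation matrix of rank at most $4$ on $N+1$ items for which, at $\beta=N^{2N+3}$, every $(\epsilon,\delta)$-PAC algorithm needs $\Omega(N/n_s)$ plays.*

**Remarks** For pairs, this is $\Omega(\ln\beta/\ln\ln\beta)$, although $D\le4$ and $\ln n=O(\ln\ln\beta)$. The factor $\ln(2+\beta)$ in Theorem 1 therefore cannot be replaced by a smaller power of itself. The proof is in Appendix A.6.

## 8 Conclusion

The width dimension at scale $\epsilon/\beta$ measures the hardness of a dataset for PAC best-item selection. Two kinds of inferred updates attain it at every sharpness, up to logarithmic factors and a constant change of scale.

The characterization is worst-case over queries. Restricted families, such as queries known to lie very close to an item, can be easier, and we do not claim that Corollary 1 is optimal for each query. The exact powers of $\ln n$ remain open, as does the dataset-wise cost of being forced to play very large subsets.

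## References

Anonymous. Dynamic elimination for PAC optimal item selection from relative feedback. Manuscript under double-blind review, n.d.

A. Ben Yahmed, M. Abeille, and C. Calauzènes. On the complexity of preference-based bandits. arXiv:2609.39351, 2026.

A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.

R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

M. Chen, Y. Chen, W. Sun, and X. Zhang. Avoiding $\exp(R_{\max})$ scaling in RLHF through preference-based exploration. arXiv:2502.00666, 2025.

V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

T. Fiez, L. Jain, K. Jamieson, and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

P. Grassberger. Entropy estimates from insufficient samplings. Preprint, 2003.

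E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *JMLR*, 2016.

M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Noise-tolerant, reliable active classification with comparison queries. *COLT*, 2020.

D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

A. Kayal et al. Bayesian optimization from human feedback: near-optimal regret bounds. *ICML*, 2025.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

B. Pásztor, P. Kassraie, and A. Krause. Bandits with preference feedback: a Stackelberg game perspective. *NeurIPS*, 2024.

A. Saha. Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*, 2021.

A. Saha and A. Gopalan. PAC battling bandits in the Plackett-Luce model. *ALT*, 2019.

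J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

S. Takemori and M. Sato. Approximation theory based methods for RKHS bandits. *ICML*, 2021.

G. Zhang, N. Tatti, and A. Gionis. Finding favourite tuples on data streams with provably few comparisons. *KDD*, 2023.

## A Proofs

### A.1 Proof of Lemma 1

Let $c$ denote a large absolute constant. Fix a pair with score difference $g$ and win probability $p$. Then $g=\ln\frac p{1-p}$, and both $p$ and $1-p$ are at least $p_0=1/(1+e^{24})$. Put $f(j)=H_j-H_{r-j}$.

**Bias** Since $H_j=\int_0^1\frac{1-(1-u)^j}{u}\,du$ and $\mathbb E(1-u)^X=(1-pu)^r$,
$$\mathbb EH_X=\int_0^p\frac{1-(1-u)^r}{u}\,du .$$
Applying this also to $r-X$ gives
$$\mathbb Ef(X)=g-\int_{1-p}^{p}\frac{(1-u)^r}{u}\,du .$$
The last integral has absolute value at most $24(1-p_0)^r$.

Since $0\le H_j-\ln(j+1)\le1$, we have
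$$\Big|f(j)-\ln\frac{j+1}{r-j+1}\Big|\le1.\tag{3}$$
If $|X/r-p|\le p_0/3$, then $X/(r-X)$ is within a factor $2$ of $e^g$. The ratio $(X+1)/(r-X+1)$ lies between $1$ and $X/(r-X)$. Hence $|f(X)|\le26$ and no clipping occurs. By Hoeffding's inequality, clipping changes the mean by at most $2H_re^{-2rp_0^2/9}$. Therefore $|\mathbb E\hat g-g|\le ce^{-r/c}$.

The bias of $\sum_l b_l\hat g_l$ is thus at most $\sqrt{3n}\,ce^{-r/c}$. This is at most $t/2$ for large $c_0$, because $r\ge c_0(L+t^{-2})/2$.

**Fluctuation** We have $f(j+1)-f(j)=\frac1{j+1}+\frac1{r-j}\in(0,2]$. If the clipped values at $j$ and $j+1$ differ, then $|f(j)|\le28$. By (3), both $j+1$ and $r-j$ are then $\Omega(r)$.

Changing one outcome of pair $l$ therefore changes $\sum_l b_l\hat g_l$ by at most $c|b_l|/r$. The squares of these bounds, over all outcomes, sum to at most $3c^2/r$. By McDiarmid's inequality, a deviation from the mean larger than $t/2$ has probability at most $2e^{-t^2r/(6c^2)}$. This is at most $2e^{-L}$ for large $c_0$. ∎

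### A.2 Proofs of Lemmas 2 and 3

**Proof of Lemma 2** Suppose there are $N$ vectors, each of norm at most $\varrho$. Start with $B=\emptyset$ and apply either move while one is available:

- Add a vector of leverage greater than $3$. It is not already a member, and $\det\mathbf A$ is multiplied by $1+\ell>4$.
- Remove a member of leverage at most $1/2$. Then $\det\mathbf A$ is multiplied by $1-\ell\ge1/2$.

The potential $2^{-|B|}\det(\mathbf A/t^2)$ starts at $1$. It at least doubles at each addition and does not fall at a removal. It never exceeds $(1+\varrho^2/t^2)^N$. The process therefore stops after at most $2N\log_2(1+\varrho^2/t^2)$ moves, and the two leverage conditions then hold. The bound on the distance to the span of $B$ follows from (1).

For the size bound, let $\mathbf P$ be the orthogonal projection onto the given subspace. Put $\boldsymbol\Sigma=\sum_{\mathbf w\in B}\mathbf w\mathbf w^T$ and $\mathbf M=\boldsymbol\Sigma\mathbf A^{-1}$. The matrix $\mathbf M$ is symmetric, with $\mathbf M\preceq\mathbf I$ and $\mathbf M\preceq\boldsymbol\Sigma/t^2$. Thus
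$$\frac{|B|}2\le\sum_{\mathbf w\in B}\ell(\mathbf w)=\operatorname{tr}(\mathbf P\mathbf M)+\operatorname{tr}((\mathbf I-\mathbf P)\mathbf M)\le d+\frac{|B|}4 ,$$
which gives $|B|\le4d$. ∎

**Proof of Lemma 3** Let $d=D(\frac1{4\beta})$. Each $\mathbf w_l$ has norm at most $2\beta$ and lies within $1/2$ of a fixed $d$-dimensional subspace $E$. Adding each vector at least doubles the determinant, so $\det\mathbf A\ge2^N$.

By Fischer's inequality, $\det\mathbf A$ is at most the product of the determinants of its blocks on $E$ and $E^\perp$. Bounding each block through its trace gives
$$2^N\le(1+4\beta^2N/d)^d\,e^{N/4}.$$
If $d=0$, the first factor is $1$ and so $N=0$. Otherwise put $u=N/d$. Then
$$\big(\ln2-\tfrac14\big)u\le\ln(1+4\beta^2u)\le\ln(1+20\beta^2)+\frac u5 .$$
Since $\ln2-\frac14-\frac15>\frac15$, we obtain $u\le5\ln(1+20\beta^2)$. ∎

### A.3 Proof of Theorem 1

If step 1 returns, every item is $\epsilon$-optimal. It always returns when $D(\frac\epsilon{8\beta})=0$, so we may assume $D(\frac\epsilon{8\beta})\ge1$.

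#### A.3.1 Proof of correctness

Each round removes its drawn items, so there are at most $n$ rounds. Each item is inserted at most once in step 2 and at most once in step 3, and it is an anchor of at most one round. The algorithm therefore uses at most $4n^2$ tests and inferred values in total.

The coefficients of each inferred value are fixed before the corresponding measurements. In the absence of earlier errors, the measured gaps are at most $2$ in step 2 and, as shown next, at most $21$ in step 4. By Lemma 1 and a union bound over the first error, everything is accurate with probability at least $1-8n^2e^{-L}\ge1-\delta/12$. Assume this event, and let $i^*$ be a best item.

**Step 2** By (2), the inferred values used in the tie rule have error at most $2$. Every linked item is therefore within $6$ of its anchor in score. A discarded item $z$ satisfies $s_z\le s_{a_2}+1<s_{a_1}$, so it is not a best item. Hence $i^*$ is linked to an anchor $a^*$ with $\Delta_{a^*}\le6$.

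**Step 3** Every inserted item either enters the new chain or ties with a member of it. Thus $s_y\ge s_{a^*}-2$, and $\Delta_y\le8$.

If $a^*\neq y$, then $a^*$ beats $y$ with probability at least $1/(1+e^6)>0.002$. So $a^*$ is kept, and $i^*\in S$. Every kept anchor other than $y$ beats $y$ with probability at least $0.001>1/(1+e^7)$. Consequently every $i\in S$ has $\Delta_i\le8+7+6=21$.

**Step 4** By (2), every inferred value has error at most $3t$. The returned item has gap at most $6t=3\epsilon$, so it is $\epsilon$-optimal.

#### A.3.2 Proof of the sample complexity bound

**Lemma 5 (Progress in one round)** *Let $m\ge500(\Gamma+1)$. Conditionally on any past, round$(U,m)$ removes at least a quarter of $U$ with probability at least $3/4$.*

**Proof** Let $z_1,\dots,z_m$ be the draws, and put $h=\lfloor\Gamma\rfloor+1\le m/500$. We define two unlikely events.

*First event.* Just before draw $\tau$, let $T_\tau$ consist of the items already drawn, together with every $z\in U$ for which some current anchor $a$ satisfies
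$$|s_z-s_a|\le2\quad\text{and}\quad\ell(\mathbf x_z-\mathbf x_a)\le1 .$$
Here $\ell$ uses the pairs recorded so far. Define $T_{m+1}$ in the same way after the last insertion. These sets increase with $\tau$, and $T_\tau$ is determined before $z_\tau$ is drawn.

Let $Z$ count the indices $\tau\le m$ with $z_\tau\in T_\tau$ and $|T_\tau|<|U|/4$. Each index is counted with conditional probability at most $1/4$. By the Azuma-Hoeffding inequality, the event $\mathcal E_1=\{Z>m/3\}$ has probability at most $e^{-m/72}$.

*Second event.* We use the compression argument of Littlestone & Warmuth (1986). For $I\subseteq[m]$ with $1\le|I|\le h$, list the draws indexed by $I$ in decreasing order of true score, breaking ties by index. Let $K_I$ be the set $K$ of this list. Let $\mathcal E_2$ be the event that some $K_I$ contains the vectors of fewer than $|U|/4$ items of $U$ but of at least $0.6m$ draws.

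Fix $I$ and condition on its draws. The other draws remain independent and uniform. At least $0.6m-h\ge m/2$ of them would have to land in a fixed set of probability below $1/4$, which has probability at most $e^{-m/8}$. Hence
$$Pr(\mathcal E_2)\le(em/h)^he^{-m/8}\le e^{-m/10}.$$

*Conclusion.* Since $m\ge500$, with probability at least $3/4$ neither event occurs and all tests and inferred values of this round are accurate. Assume this, and suppose that the round removes fewer than $|U|/4$ items.

Every item of $T_{m+1}$ is removed. Indeed, drawn items are linked, and by (2) each other member satisfies the tie rule. Hence $|T_\tau|<|U|/4$ for all $\tau$. Since $\mathcal E_1$ does not occur, at least $2m/3$ draws satisfy $z_\tau\notin T_\tau$.

Each such draw is a new item, so it either becomes an anchor or ties with one. In the second case its score is within $2$ of that anchor's. Because $z_\tau\notin T_\tau$, the recorded difference then has leverage greater than $1$. By Lemma 3, this happens at most $\Gamma$ times. The chain therefore has length $J\ge2m/3-\Gamma$, so $J-1\ge0.6m$.

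Apply Lemma 4 to $(a_2,\dots,a_J)$. It gives a set $I$ with $|I|\le h$ such that $K_I$ contains at least $0.6m$ draws and $K_I\subseteq K(a_2,\dots,a_J)$. Every item of $U$ whose vector lies in the latter set is removed. So $K_I$ contains the vectors of fewer than $|U|/4$ items of $U$. This is the event $\mathcal E_2$, a contradiction. ∎

Call the rounds between two resets of $m$ an *epoch*. There are at most $1+\log_{4/3}n$ epochs. Within an epoch $m$ doubles. Once it reaches $500(\Gamma+1)$, each further doubling has conditional probability at most $1/4$. The expected sum of the values of $m$ in an epoch is therefore $O(\Gamma+1)$.

A round costs $O(mL\ln n)$ plays, and step 3 costs $O(L\ln n)$ plays per anchor. Steps 2 and 3 together cost $O((\Gamma+1)L\ln^2n)$ in expectation.

In step 4, the differences lie within $t/2$ of a subspace of dimension $D(\frac\epsilon{8\beta})$. By Lemma 2, at most $4D(\frac\epsilon{8\beta})$ pairs are measured, each with $O(L/\epsilon^2)$ plays. Finally, $\Gamma+1=O\big(D(\frac\epsilon{8\beta})\ln(2+\beta)\big)$. Adding the costs proves the theorem. ∎

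### A.4 Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1** Repeat the estimation of step 4 for $j=0,\dots,P$, with $t=2^{-j}$ and with $L$ increased by $\ln(P+1)$. After each phase, retain the items whose inferred value is within $6t$ of the largest. After phase $P$, return a maximizer.

By the same union bound as before, with probability at least $1-\delta$ all errors are at most $3t$. Then $i^*$ always survives, and all survivors have gap at most $12t$. The set entering phase $j$ is therefore contained in $S_j$. By Lemma 2, its basis has at most $4D_{S_j}(2^{-j-2}/\beta)$ members. The returned item has gap at most $6\cdot2^{-P}\le3\epsilon$. ∎

**Proof of Proposition 1** Write $k=n_s$. We pad each pair with filler items that do not dominate it. Maintain a set $F$ of $k-1$ fillers, initially arbitrary.

*Finding fillers.* A *pass* over a list treats in turn each listed item $z$ that is currently outside $F$. Play $F\cup\{z\}$ a total of $O(kL)$ times, and let $u$ be the most frequent winner. If $z$ wins at least a quarter as often as $u$, accept $z$. Otherwise eject $u$ from $F$ and put $z$ in its place.

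Let $p_{\max}\ge1/k$ be the largest win probability in the played set. By Chernoff's bound, all frequencies are within $p_{\max}/10$ of their probabilities, except with probability $2ke^{-L}$. On this event:

- an accepted or ejected item has win probability at least $p_{\max}/8$;
- a swap occurs only if $\theta_z<\theta_u$, so $\max_{f\in F}\theta_f$ never rises during the pass.

Call an item *usable* if it was accepted or ejected and ends the pass outside $F$. Every usable item has weight at least $\frac18\max_{f\in F}\theta_f$. Every listed item is usable or lies in $F$.

*Simulating pairs.* Pad a pair containing a usable item with $k-2$ other members of $F$. A member of the pair wins with probability at least $1/(8k)$. Conditionally on this, the outcome has exactly the pairwise law. A batch of $16kr$ plays thus supplies $r$ pairwise outcomes, except with probability $e^{-r/4}$. Missing outcomes are filled in arbitrarily.

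In step 4, all items of $S$ are within a constant of the best score. There, arbitrary fillers and $O(kr)$ plays suffice. Taking $c_0\ge4$, all the new failure probabilities sum to at most $10n^2e^{-L}=\delta/10$.

*Rounds.* Run a pass over the drawn items before inserting them. At most $k-1$ distinct drawn items end in $F$. Set these aside as anchors linked to themselves, without placing them in the chain.

In Lemma 5, this lowers the bound on $J$ by at most $k$. The positions of the first draws of the set-aside items may depend on later draws. We therefore apply the bound on $\mathcal E_1$ to each fixed choice of these positions and take a union bound, which gives $(em/k)^ke^{-m/72}$. The event $\mathcal E_2$ is unchanged. So Lemma 5 holds for $m\ge2000(\Gamma+k)$.

*Step 3.* Run a pass over all anchors and one item outside $F$, which guarantees a usable item. Build the new chain from the usable items, and let $y$ be its top. Every anchor then has score at most $s_y+3$. The argument of Appendix A.3.1 gives $i^*\in S$ and gaps of at most $22$ on $S$, so Lemma 1 still applies.

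The cost is that of Appendix A.3.2, with $\Gamma+1$ replaced by $\Gamma+k$ and multiplied by $O(k)$. ∎

### A.5 Proof of Theorem 2

Fix an item $o$. Put $\mathbf w_z=\mathbf x_z-\mathbf x_o$ and $t=20\epsilon\le1$. Let $B$ index a $t$-basis of these vectors, with matrix $\mathbf A$. By Lemma 2,
$$|B|\ge D(\sqrt3\,t/\beta)\ge D(35\epsilon/\beta).$$

For $i\in B$, define $\mathbf q_i=t\mathbf A^{-1}\mathbf w_i$ and $f_i(z)=\mathbf q_i\cdot\mathbf w_z$. By (1), $|\mathbf q_i|^2\le\ell(\mathbf w_i)<1$, so $\pm\mathbf q_i$ are valid queries. The basis conditions and (1) give
$$f_i(o)=0,\qquad f_i(i)>t/2=10\epsilon,\qquad \sum_{i\in B}f_i(z)^2\le3t^2\ \text{ for every }z.\tag{4}$$

An $\epsilon$-optimal item $z$ for $\mathbf q_i$ must have $f_i(z)>5\epsilon$. An $\epsilon$-optimal item for $-\mathbf q_i$ must have $f_i(z)<5\epsilon$. Run the algorithm on the query $\mathbf 0$, and let $T$ be its number of plays. For each $i$, we can choose a sign $\sigma_i$ such that the output of this run fails to be $\epsilon$-optimal for $\sigma_i\mathbf q_i$ with probability at least $1/2$. Under $\sigma_i\mathbf q_i$, the same event has probability at most $\delta$.

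Let $P_0$ and $P_i$ be the laws of the stopped transcript under $\mathbf 0$ and $\sigma_i\mathbf q_i$. As in Kaufmann et al. (2016), data processing gives
$$\mathrm{KL}(P_0\|P_i)\ge\tfrac12\ln\tfrac1\delta-\ln2=\tfrac12\ln\tfrac1{4\delta}.$$

Under $\mathbf 0$, the winner $z$ of a played set $G$ is uniform on $G$. This play contributes
$$\ln\mathbb E_ze^{\sigma_if_i(z)}-\mathbb E_z\sigma_if_i(z)\le\mathbb E_z\big[e^{\sigma_if_i(z)}-1-\sigma_if_i(z)\big]\le\mathbb E_zf_i(z)^2$$
to the divergence. The last step uses $|f_i(z)|\le\sqrt3$ and the inequality $e^u-1-u\le u^2$ for $u\le\sqrt3$.

By (4), these contributions sum over $i\in B$ to at most $3t^2$, whatever the set $G$. The chain rule yields
$$\frac{|B|}2\ln\frac1{4\delta}\le3t^2\,\mathbb E_0T=1200\,\epsilon^2\,\mathbb E_0T ,$$
which is the first claim.

For ratings, use $\mathbf w_z=\mathbf x_z$ instead, so that $f_i(z)$ is the mean rating of $z$ under $\mathbf q_i$. The bound on $|B|$ and the last two parts of (4) still hold. An item $z$ is $\epsilon$-optimal for $\mathbf q_i$ only if $f_i(z)>t/4$. By (4), this holds for at most $48$ indices $i$.

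Hence, for at least $|B|-96$ indices $i$, the output under $\mathbf 0$ fails for $\mathbf q_i$ with probability at least $1/2$. One rating of $z$ contributes $f_i(z)^2/2$ to the divergence, and the same summation finishes the proof. ∎

### A.6 Proof of Proposition 2

Let $\phi_i=2\pi i/N$, $h=\sin^2(\pi/N)$ and $\rho=h/4\ge N^{-2}$. Define $\mathbf v_0=(0,0,0,1)$. For $1\le i,j\le N$, define
$$\mathbf v_i=\Big(\tfrac{\rho^i}{\sqrt2}(\cos\phi_i,\ \sin\phi_i,\ 1),\ \sqrt{1-\rho^{2i}}\Big),\qquad \mathbf q_j=\tfrac1{\sqrt2}(\cos\phi_j,\ \sin\phi_j,\ h-1,\ 0).$$

Under $\mathbf q_j$, we have $s_0=0$ and $s_i=\frac\beta2\rho^i\big(\cos(\phi_i-\phi_j)-1+h\big)$. Thus $s_j=2\beta\rho^{j+1}$, and
$$-\beta\rho^i\le s_i\le-2\beta\rho^{i+1}\qquad(i\notin\{0,j\}).$$
Item $j$ is best. The other items appear in the fixed order $0,N,N-1,\dots,1$, with $j$ omitted. All gaps are at least $\beta\rho^{N+1}\ge N$. So $j$ is the only $\epsilon$-optimal item, and each play returns the best item of its set except with probability at most $Ne^{-N}$.

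Choose $j$ uniformly, and let $T=\lfloor N/(4n_s)\rfloor$. Consider a reference run of at most $T$ plays, with the same internal randomness, in which every play is answered according to the fixed order. This run is independent of $j$, and it plays or outputs at most $Tn_s+1$ items.

The real run agrees with the reference run until $j$ is played or some play fails to return its best item. The probability that the real run stops within $T$ plays and returns $j$ is therefore at most
$$\frac{Tn_s+1}N+TNe^{-N}\le\frac12$$
for large $N$. Since it returns $j$ with probability at least $7/8$, it uses more than $T$ plays with probability at least $3/8$. For some $j$, its expected number of plays is at least $\frac38(T+1)\ge\frac{3N}{32n_s}$. ∎
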